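# Rotation Averaging at the Square Root of the Spectral Gap: Convergence and Limits of the Primal-Dual Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual method of Moreira, Marques and Costeira averages rotations by alternating a sparse eigenvalue problem with an explicit multiplier update. It is observed to reach the global optimum, but this has been proved only for cycle graphs. We prove it for every connected graph, under arbitrary angular errors of order $\sqrt{\lambda_2/d}/\log n$, where $\lambda_2$ is the Fiedler value and $d$ the maximum degree. The number of iterations is independent of the graph, and strong duality follows as part of the conclusion. The logarithm is necessary, and the square root is optimal on every regular bridgeless graph with a small spectral gap. Under isotropic random noise we go further, reaching the fourth root of the gap on grids. Finally, we compute the exact local rate and show that the optimum can be unstable although strong duality holds.

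## 1. Introduction

Rotation averaging asks for $n$ rotations that agree as well as possible with measurements $\widetilde R_{ij}\in\mathrm{SO}(3)$ of their relative orientations, given on the edges $i\sim j$ of a graph. For Langevin noise, the maximum likelihood estimate solves

$$\min_{R_1,\dots,R_n\in \mathrm{SO}(3)}\ \sum_{i\sim j}\big|\widetilde R_{ij}-R_iR_j^\top\big|^2, \tag{1}$$

where $|\cdot|$ is the Frobenius norm. The problem is non-convex. Moreira, Marques and Costeira [1] found that a simple primal-dual iteration, started from the degree matrix, nevertheless solves standard pose graph instances to machine precision. These graphs are sparse and poorly connected, and existing perturbation bounds say little about them. We ask when the iteration works and what limits it.

**Contribution.** Firstly, we prove that the unmodified iteration converges linearly to the certified global optimum on every connected graph. It does so for arbitrary errors of angle up to $c\sqrt{\lambda_2/d}/\log n$ (Theorem 6), and we obtain a further range for isotropic random errors (Theorem 7). On a two- or three-dimensional grid of side $\ell$, these bounds are $\ell^{-1}$ and $\ell^{-1/2}$ up to logarithms. The general strong duality test of [3] allows residuals of order $\ell^{-2}$ there.

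Secondly, we determine the limits of the method. Its local rate is $\cot^2\varphi$ for an angle $\varphi$ defined by the dual certificate (Theorem 8). This gives an explicit stability threshold on cycles (Corollary 9). We also show that neither the square root nor the logarithm in the worst-case bound can be improved (Theorem 10).

## 2. Related work

Certifiable solvers such as SE-Sync [4] and Shonan averaging [5] work through a semidefinite relaxation of (1). Eriksson et al. [3] show that a stationary point is globally optimal when its residual angles are of order $\lambda_2/d$, or at most $\pi/n$ on a cycle. McRae and Boumal [6] prove tightness, and benign low-rank landscapes, when the noise matrix has operator norm of order $\lambda_2/\sqrt n$. Our hypotheses concern the measurement errors, as in [6], so no stationary point has to be known in advance.

For the primal-dual method, the sequel [2] to [1], which uses a modified dual update, shows that one iteration solves cycle graphs. It treats other graphs experimentally. The first iterate is the spectral estimate, whose mean-square error is bounded in [7]. The generalized power method is well understood on complete graphs [8, 9], where it tolerates far heavier random noise than we consider. The iteration of [1] is a self-consistent field iteration, and the local rate of such iterations is known to be a spectral radius [10]. Theorem 8 evaluates that radius for the present problem.

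Our tools adapt ideas from analysis. The norms are modeled on the Kato class [11], and Lemma 2 is an entropy estimate in the manner of Nash [12]. For random noise we pass to a linearized Coulomb gauge [13] and use form bounds for a divergence-free drift, as studied in [14].

## 3. Problem statement

The graph is simple and connected, with $n\ge3$ nodes, degrees $d_i$, maximum degree $d$, degree matrix $D$, Laplacian $L$ and Fiedler value $\lambda_2$. Sums over $j$ run over the neighbors of $i$ unless stated otherwise. The letters $c,C$ denote positive absolute constants that may change from line to line.

A *field* $u$ assigns a $3\times3$ matrix $u_i$ to each node. Products, transposes, and the symmetric and skew parts $\operatorname{sym}$ and $\operatorname{skew}$ are taken node by node. Matrices of size $3n$ act on fields as on block vectors, and matrices of size $n$ act blockwise. We write $\mathbf I$ for the field equal to $I_3$ everywhere, and $|u|_\infty=\max_i|u_i|$. A scalar added to a matrix stands for a multiple of the identity.

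Let $\widetilde R$ have blocks $\widetilde R_{ij}=\widetilde R_{ji}^\top$ on edges and zero blocks elsewhere. The identity diagonal blocks used in [1] cancel in the iteration, so we omit them. Put

$$M=D-\widetilde R,\qquad \Lambda(R)=\operatorname{diag}\Big(\operatorname{sym}\sum_j\widetilde R_{ij}R_jR_i^\top\Big),\qquad S(R)=\Lambda(R)-\widetilde R .$$

Call $R^*\in\mathrm{SO}(3)^n$ *strictly certified* if $S(R^*)\succeq0$ and its kernel is the column span of $R^*$. Every $Y\succeq0$ with identity diagonal blocks satisfies $-\operatorname{tr}(\widetilde RY)=\operatorname{tr}(S(R^*)Y)-\operatorname{tr}\Lambda(R^*)$. So in this case strong duality holds, and $R^*$ is the only solution of (1) up to a common rotation.

**The iteration.** The method of [1], without its stopping test, starts from $\Lambda^0=D$ and repeats three steps.

1. Let $X$ be the basis of the three lowest eigenvectors' span of $\Lambda^k-\widetilde R$ that satisfies $X_1=I_3$.
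2. Let $R_i^{k+1}$ be the rotation nearest to $X_i$.
3. Set $\Lambda^{k+1}=\Lambda(R^{k+1})$.

Write $\Phi$ for the map $R^k\mapsto R^{k+1}$. We say that the method *succeeds at rate $\delta<1$* if all steps are uniquely defined and there is a strictly certified $R^*$ such that

$$|R^k-R^*|_\infty\le\delta^{k+1}\qquad(k\ge1)$$

and the derivative of $\Phi$ at $R^*$ has spectral radius at most $\delta$.

**Change of frames.** An *edge field* $\theta$ assigns a matrix $\theta_{ij}$ to each ordered pair of adjacent nodes. Define

$$(\nabla u)_{ij}=u_j-u_i,\qquad(\operatorname{div}\theta)_i=\sum_j\theta_{ij},\qquad (T_\theta u)_i=\sum_j\theta_{ij}(u_j-u_i).$$

For $R\in\mathrm{SO}(3)^n$, let

$$\theta^R_{ij}=R_i^\top\widetilde R_{ij}R_j-I_3,\qquad N^R=-\operatorname{sym}\operatorname{div}\theta^R,\qquad g^R=-\operatorname{skew}\operatorname{div}\theta^R .$$

Orthogonality gives $N_i^R=\frac12\sum_j\theta^R_{ij}\theta_{ij}^{R\top}$. Let $M^R$ and $S^R$ denote $M$ and $S(R)$ after conjugation by $\operatorname{diag}(R)$, that is, $M^R=\operatorname{diag}(R)^\top M\operatorname{diag}(R)$. Expanding,

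$$M^R=L-T_{\theta^R}+\operatorname{diag}(N^R+g^R),\qquad S^R=L-T_{\theta^R}+\operatorname{diag}(g^R). \tag{2}$$

In particular $S^R\mathbf I=g^R$, which vanishes exactly at stationary points. If $Z_1=I_3$, replacing each $\widetilde R_{ij}$ by $Z_i^\top\widetilde R_{ij}Z_j$ replaces each iterate $R^k$ by $Z^\top R^k$.

## 4. Primal-dual method: global convergence

### 4.1. Errors along a random walk

Let $\tau$ be the largest absolute row sum of the pseudoinverse $L^+$, and let $G=(L+\tau^{-1})^{-1}$. The matrix $G$ is symmetric, with positive entries and row sums $\tau$. Moreover,

$$1/\lambda_2\le\tau\le(1+\log n)/\lambda_2. \tag{3}$$

The lower bound holds because $\tau$ is an operator norm of $L^+$. For the upper bound, $L^+$ is the integral over $t>0$ of $e^{-tL}$ minus the averaging matrix. The rows of this integrand have $\ell_1$ norm at most $\min(2,\sqrt n\,e^{-\lambda_2t})$.

For an edge field, set

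$$[\![\theta]\!]^2=\max_o\sum_iG_{oi}\sum_j|\theta_{ij}|^2 .$$

This is the expected sum of $|\theta_{ij}|^2$ over the edges crossed by a random walk, started at the worst node $o$ and run for an exponential time of mean $\tau$. On a cycle with evenly distributed residuals it is comparable to the squared angle of the cycle error of [1].

For fields $u,q$ and a matrix $F$ of size $3n$, define

$$\|u\|=|u|_\infty+[\![\nabla u]\!],\qquad \|q\|_*=\max_o\max_{\|\phi\|\le1}\sum_iG_{oi}\operatorname{tr}(\phi_i^\top q_i),\qquad \|F\|_\diamond=\max_{\|u\|\le1}\|Fu\|_* .$$

The first two norms are invariant under transposition. The product rule and Cauchy–Schwarz give

$$\begin{gathered}\|uv\|\le\|u\|\|v\|,\qquad \|uq\|_*,\ \|qu\|_*\le\|u\|\|q\|_*,\qquad \|T_\theta\|_\diamond\le[\![\theta]\!],\\ |Gq|_\infty\le\|q\|_*\le\max_o\sum_iG_{oi}|q_i|\le\tau|q|_\infty .\end{gathered} \tag{4}$$

Given a node $o$, write $w_i=G_{oi}$ and $s_i=\sqrt{w_i}$. We have $Lw=e_o-w/\tau$ and $\sum_j|u_j-u_i|^2=2\operatorname{tr}(u_i^\top(Lu)_i)-(L|u|^2)_i$. Hence

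$$\sum_iw_i\sum_j|u_j-u_i|^2=2\sum_iw_i\operatorname{tr}\big(u_i^\top(Lu)_i\big)+\frac1\tau\sum_iw_i|u_i|^2-|u_o|^2. \tag{5}$$

**Lemma 1.** *Every field $q$ with mean $\bar q$ satisfies $\|Gq\|+\|L^+q\|+\tau|\bar q|\le C\|q\|_*$. Every symmetric $F$ satisfies*

$$|x^\top Fx|\le C\|F\|_\diamond\;x^\top(L+\tau^{-1})x\qquad(x\in\mathbb R^{3n}).$$

*Proof.* By (5), $[\![\nabla u]\!]^2\le2\|u\|\|Lu\|_*+|u|_\infty^2$. Therefore

$$\|u\|\le C(|u|_\infty+\|Lu\|_*).$$

The mean of $Gq$ is $\tau\bar q$, so $\tau|\bar q|\le\|q\|_*$. The identity $L^+q=Gq-\tau\bar q+\tau^{-1}L^+Gq$ gives $|L^+q|_\infty\le3\|q\|_*$. Both $LGq=q-Gq/\tau$ and $LL^+q=q-\bar q$ have $*$-norm at most $2\|q\|_*$. This proves the first claim.

It follows that $GF$ has operator norm at most $C\|F\|_\diamond$ for $\|\cdot\|$. This bounds its spectral radius, which is the spectral norm of the symmetric matrix $G^{1/2}FG^{1/2}$. ∎

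**Lemma 2.** *We have $s^\top Ls\le\frac14\log n$. If $K_{ji}=-K_{ij}$, then $\|\operatorname{div}K\|_*\le\sqrt{\log n}\,[\![K]\!]$.*

*Proof.* The vector $\pi=w/\tau$ is a probability vector. Since $4(\sqrt a-\sqrt b)^2\le(a-b)(\log a-\log b)$,

$$4s^\top Ls\le (Lw)^\top\log\pi=\log\pi_o-\sum_i\pi_i\log\pi_i\le\log n .$$

Next, $\sum_iw_i\operatorname{tr}(\phi_i^\top(\operatorname{div}K)_i)$ equals the sum over edges of $\operatorname{tr}((w_i\phi_i-w_j\phi_j)^\top K_{ij})$. Also

$$|w_i\phi_i-w_j\phi_j|\le|\phi|_\infty|s_i-s_j|\sqrt{2(w_i+w_j)}+\tfrac12(w_i+w_j)|\phi_i-\phi_j| .$$

By Cauchy–Schwarz, the sum is at most $[\![K]\!]\big(|\phi|_\infty\sqrt{\tfrac12\log n}+\tfrac12[\![\nabla\phi]\!]\big)$. ∎

### 4.2. One iteration

**Primal update.** We first control the lowest eigenvectors and their polar factors at every node.

**Lemma 3.** *Let $F$ be symmetric with $\|F\|_\diamond\le c$. Then $L+F$ has exactly three eigenvalues below $\lambda_2/2$. Their eigenspace has a basis $X=QH$ with $X_1=I_3$, $Q\in\mathrm{SO}(3)^n$ and $H_i$ symmetric positive definite. If $(L+F)X=X\Theta$, then*

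$$\|Q-\mathbf I\|+\|H-\mathbf I\|+\tau|\Theta|\le C\|F\mathbf I\|_* .$$

*Proof.* Seek $X=\mathbf I+u$ with $u_1=0$. The eigenvalue equation reads

$$Lu=\Theta-q,\qquad q=F\mathbf I+Fu-u\Theta .$$

It holds at any fixed point of the map $(u,\Theta)\mapsto\big((L^+q)_1-L^+q,\ \bar q\big)$.

Give pairs the norm $\|u\|+\tau|\Theta|$. By Lemma 1, the image has norm at most $C_1\|q\|_*$ for an absolute constant $C_1$. Consider the ball of radius $r=2C_1\|F\mathbf I\|_*\le4C_1\|F\|_\diamond$. By (4), the map has Lipschitz constant at most $C_1(\|F\|_\diamond+2r)\le\frac12$ there. It sends the origin to a point of norm at most $r/2$, so it has a fixed point in the ball.

Both polar factors are smooth on the compact convex set $\{|X_i-I_3|\le\frac12\}$, hence Lipschitz. This gives $\|Q-\mathbf I\|+\|H-\mathbf I\|\le C\|u\|$.

If $x$ is orthogonal to the three constant vectors, Lemma 1 and (3) give

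$$x^\top(L+F)x\ge\tfrac12x^\top Lx\ge\tfrac12\lambda_2|x|^2 .$$

So at most three eigenvalues lie below $\lambda_2/2$. Since $X$ has rank three and $|\Theta|<1/(2\tau)\le\lambda_2/2$, its span accounts for three of them. ∎

**Dual update.** For reference rotations $Z\in\mathrm{SO}(3)^n$, define the noise level

$$\eta(Z)=\|T_{\theta^Z}\|_\diamond+\min_{\mu\in\mathbb R}\|N^Z+g^Z-\mu\|_* . \tag{6}$$

A shift by $\mu$ does not change eigenvectors, and this freedom will matter for random noise. In the next lemma we take $Z=\mathbf I$, assume $\eta=\eta(\mathbf I)\le1$, and let $\mu$ attain the minimum.

**Lemma 4.** *Let $R\in\mathrm{SO}(3)^n$ and $r=\|R-\mathbf I\|\le1$.*

*(a) $\|T_{\theta^R}\|_\diamond+\|N^R-\mu\|_*\le C(\eta+r)$.*

*(b) Suppose that $X=RH$ satisfies $(M-\mu-\operatorname{diag}B)X=X\Theta$, where $B$ and $H$ are symmetric fields and $h=\|H-\mathbf I\|\le\frac12$. Then*

$$\|g^R\|_*\le Ch\,\big(\eta+r+\|B\|_*+\tau|\Theta|\big).$$

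*Proof.* (a) Write $\theta=\theta^{\mathbf I}$ and $\rho_{ij}=R_i^\top R_j-I_3$, so that $[\![\rho]\!]\le r$. Then

$$\begin{aligned}T_{\theta^R}u&=R^\top\big(T_\theta(Ru)-(T_\theta R)u\big)+T_\rho u,\\ N^R-\mu&=\operatorname{sym}\big(R^\top(LR)-R^\top(T_\theta R)+R^\top(M\mathbf I-\mu)R\big).\end{aligned}$$

Furthermore, $\operatorname{sym}(R_i^\top(LR)_i)=\frac12\sum_j(R_i-R_j)^\top(R_i-R_j)$, a field of $*$-norm at most $r^2/2$. The other terms are bounded by (4).

(b) Put $B'=N^R-\mu-R^\top BR$ and $v=H-\mathbf I$. By (2), the eigenvalue equation becomes

$$LH-T_{\theta^R}v+(g^R+B')H=H\Theta .$$

The fields $LH$ and $B'$ are symmetric. Taking skew parts therefore gives

$$g^R=\operatorname{skew}\big(T_{\theta^R}v-(g^R+B')v+v\Theta+\Theta\big). \tag{7}$$

Because $M-\mu-\operatorname{diag}B$ is symmetric, so is $(\frac1n\sum_iH_i^2)\Theta$. Hence $|\operatorname{skew}\Theta|\le3h|\Theta|$. Now apply (4) and (a) to (7), and move the term $h\|g^R\|_*$ to the left. ∎

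### 4.3. Convergence from the degree matrix

**Theorem 5.** *If $\eta=\eta(Z)\le c$ for some $Z\in\mathrm{SO}(3)^n$, the method succeeds at rate $C\eta$. Moreover, $\max_i|R_i^*-Z_iZ_1^\top|\le C\eta$.*

*Proof.* Replacing $Z_i$ by $Z_iZ_1^\top$ leaves $\eta$ unchanged. After a change of frames we may then assume $Z=\mathbf I$. Let $r_k=\|R^k-\mathbf I\|$ and $b_k=\|g^{R^k}\|_*$.

By (2), $M-\mu=L+F$ with $\|F\|_\diamond\le\eta$. Lemma 3, followed by Lemma 4(b) with $B=0$, shows that $R^1$ is uniquely defined and

$$r_1\le C\eta,\qquad b_1\le C\eta^2 .$$

Now let $R=R^k$ and suppose that $\eta+r_k+b_k$ is below a small absolute constant. By (2) and Lemma 4(a), $S^R=L+F$ with $\|F\|_\diamond\le C(\eta+r_k+b_k)$ and $F\mathbf I=g^R$. Lemma 3 shows that the next basis is $RQH$ and that $R^{k+1}=RQ$, where

$$\|Q-\mathbf I\|+\|H-\mathbf I\|+\tau|\Theta|\le Cb_k .$$

Also $S(R)=M-\mu-\operatorname{diag}B$ with $B=R(N^R-\mu)R^\top$, and $\|B\|_*\le C(\eta+r_k)$. Lemma 4(b), applied at $R^{k+1}$, yields

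$$\|R^{k+1}-R^k\|\le Cb_k,\qquad b_{k+1}\le C(\eta+r_k+b_k)\,b_k. \tag{8}$$

For small $\eta$, induction gives $r_k\le r_1+\eta$ and $b_{k+1}\le C\eta b_k$. Thus $R^k$ converges to some $R^*$ with

$$\|R^k-R^*\|\le(C\eta)^{k+1},\qquad \|R^*-\mathbf I\|\le C\eta,\qquad g^{R^*}=0 .$$

The three columns of $R^*$ lie in the kernel of $S(R^*)$. By Lemma 3, the remaining eigenvalues are at least $\lambda_2/2$. So $R^*$ is strictly certified.

The same induction can start at any $R$ near $R^*$ with $R_1=I_3$. Its limit is strictly certified, hence equals $R^*$, and $\|\Phi^k(R)-R^*\|\le C(C\eta)^k\|g^R\|_*$. The field $g^R$ is smooth in $R$ and vanishes at $R^*$. Letting $R\to R^*$ and then $k\to\infty$ bounds the spectral radius by $C\eta$. ∎

**Arbitrary errors.** The first consequence needs no probabilistic model.

**Theorem 6.** *Let $Z\in\mathrm{SO}(3)^n$ and $\nu^2=\max_i\sum_j|\widetilde R_{ij}-Z_iZ_j^\top|^2$. If $\nu\log n\le c\sqrt{\lambda_2}$, the method succeeds at rate $C\nu\log n/\sqrt{\lambda_2}$. In particular, it succeeds at rate $\frac12$ whenever each measurement differs from $Z_iZ_j^\top$ by an angle of at most*

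$$\frac{c}{\log n}\sqrt{\frac{\lambda_2}{d}} .$$

*Proof.* Let $a=[\![\theta^Z]\!]$. By (3), $a^2\le\tau\nu^2\le2\nu^2\log n/\lambda_2$. By (4), $\|T_{\theta^Z}\|_\diamond\le a$ and $\|N^Z\|_*\le a^2/2$. The edge field $\operatorname{skew}\theta^Z$ changes sign when an edge is reversed, so Lemma 2 gives $\|g^Z\|_*\le a\sqrt{\log n}$. Hence $\eta(Z)\le3a\sqrt{\log n}$, and Theorem 5 applies. Errors of angle at most $\alpha$ give $\nu^2\le2d\alpha^2$. ∎

Accuracy $\varepsilon$ at every node thus takes $O(\log(1/\varepsilon))$ iterations, regardless of the graph. Since $Z$ is arbitrary, the hypothesis can also be tested on any available estimate.

**Isotropic noise.** Suppose now that $\widetilde R_{ij}=Z_ie^{\kappa_{ij}}Z_j^\top$, where $\kappa_{ji}=-\kappa_{ij}$ are skew matrices. The rotations $e^{\kappa_{ij}}$ are independent and identically distributed across edges. Each has an angle in $[0,\sigma]$ and an independent uniform axis. Define

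$$\varrho=1+\max_iL^+_{ii},\qquad \iota=\max_o\sum_iG_{oi}(d-d_i).$$

Here $\varrho-1$ is at most the largest effective resistance, and $\iota=0$ on regular graphs.

**Theorem 7.** *Let $\delta=\big(\sigma(d\tau\varrho)^{1/4}+\sigma^2\iota\big)\log^Cn$. If $\delta\le c$, the method succeeds at rate $C\delta$ with probability at least $1-n^{-10}$. On a regular graph it suffices that*

$$\sigma\le\frac{c}{\log^Cn}\Big(\frac{\lambda_2}{d\varrho}\Big)^{1/4}.$$

The proof is in Section 7.

The theorem covers Langevin noise of concentration $k\ge1$, whose angle exceeds $t$ with probability at most $Ce^{-ckt^2}$. Conditioning every angle to be at most $\sigma=C\sqrt{\log n/k}$ costs probability $n^{-10}$ and preserves independence and isotropy.

On a grid of side $\ell\ge3$ in two or three dimensions, $\lambda_2\asymp\ell^{-2}$ and $\varrho=O(\log\ell)$. The function $d-d_i$ is a sum of indicators of faces. On each of these, $G$ acts as the resolvent of a path, whose entries are at most $\tau/\ell+\ell$. So $\iota=O(\ell\log\ell)$, and the theorem allows $\sigma=c\,\ell^{-1/2}/\log^C\ell$.

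## 5. Exact rate and sharpness

### 5.1. The local rate

Let $R^*$ be strictly certified, with no restriction on the noise. Change frames so that $R^*=\mathbf I$, and put $S=S(R^*)$. On fields vanishing at node 1,

$$\langle u,v\rangle_S=\sum_i\operatorname{tr}\big(u_i^\top(Sv)_i\big)$$

is an inner product. Let $\mathcal A$ and $\mathcal S$ be the subspaces of skew and symmetric fields. Denote their principal angles in this inner product by $\varphi_j\in(0,\pi/2]$, and the smallest by $\varphi$.

**Theorem 8.** *The derivative of $\Phi$ at $R^*$ has eigenvalues $-\cot^2\varphi_j$. The optimum is therefore attracting if $\varphi>\pi/4$ and unstable if $\varphi<\pi/4$. With the damped update $\Lambda^{k+1}=(1-t)\Lambda^k+t\Lambda(R^{k+1})$, it is attracting whenever $0<t<2\sin^2\varphi$.*

*Proof.* The three lowest eigenvalues are separated from the rest, so all steps are smooth near $R^*$. We have

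$$S(R)=S-\operatorname{diag}\operatorname{sym}\big((SR)R^\top\big).$$

Perturb $R$ in a direction $\omega\in\mathcal A$, and let $u$ and $\Theta'$ be the resulting derivatives of $X$ and $\Theta$. Differentiating $S(R)X=X\Theta$ gives

$$Su-\operatorname{sym}(S\omega)=\Theta' .$$

The blocks of any field $Sv$ sum to zero, so $\Theta'=0$.

Write $u=\omega'+h$ with $\omega'\in\mathcal A$ and $h\in\mathcal S$. The derivative of the rotation factor of $X$ is $\omega'$. Let $P_{\mathcal A},P_{\mathcal S}$ be the orthogonal projectors for $\langle\cdot,\cdot\rangle_S$. Testing the last equation against the two subspaces gives

$$\omega'+P_{\mathcal A}h=0,\qquad h=P_{\mathcal S}(\omega-\omega').$$

The restriction $W$ of $P_{\mathcal A}P_{\mathcal S}$ to $\mathcal A$ has eigenvalues $\cos^2\varphi_j$. We obtain $\omega'=-(I-W)^{-1}W\omega$, which proves the first claim.

The undamped map on multipliers composes the same two derivatives in the opposite order, so it has the same nonzero eigenvalues. Every eigenvalue of the damped map is thus $1-t$ or $1-t/\sin^2\varphi_j$. ∎

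### 5.2. Coaxial residuals and cycle graphs

Suppose that each $\widetilde R_{ij}$ is a rotation about the $z$-axis by an angle $\alpha_{ij}$, with $\cos\alpha_{ij}>0$ and $\sum_j\sin\alpha_{ij}=0$. Then $\mathbf I$ is stationary. Identifying the $xy$-plane with $\mathbb C$,

$$S(\mathbf I)=(P-\mathrm iK)\oplus L,$$

where $P$ is the Laplacian with weights $\cos\alpha_{ij}$ and $K_{ij}=\sin\alpha_{ij}$. Over nonconstant real vectors, define

$$b=\max_{x,y}\frac{|x^\top Ky|}{(x^\top Px)^{1/2}(y^\top Py)^{1/2}} .$$

Since $P-\mathrm iK\succeq(1-b)P$, the point $\mathbf I$ is strictly certified if $b<1$. Multiplications of the plane by $x_i$ and by $\mathrm iy_i$ define a symmetric and a skew field. The quotient above is the cosine between them, so $\cos\varphi\ge b$. Consequently,

$$1/\sqrt2<b<1\quad\Longrightarrow\quad\text{the optimum is strictly certified and unstable.} \tag{9}$$

**Corollary 9.** *On a cycle whose error $\widetilde R_{12}\cdots\widetilde R_{n1}$ has angle $\gamma\in[0,\pi)$, the optimum is attracting if*

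$$\sqrt2\,\tan(\gamma/n)<\tan(\pi/n),$$

*and unstable if the strict reverse inequality holds. The threshold tends to $\pi/\sqrt2\approx127.3^\circ$ as $n\to\infty$.*

*Proof.* In the frames of the closed-form solution of [1], every forward measurement is the same rotation, of angle $\alpha=\gamma/n$. On the $k$-th Fourier mode, $1\le k<n$, the ratio of the eigenvalues of $P-\mathrm iK$ and $L$ is

$$m_k=\cos\alpha+\sin\alpha\cot(\pi k/n).$$

Hence $b=\tan\alpha\cot(\pi/n)<1$, and (9) gives the instability.

For the converse, split a field into four parts: the complex-linear and antilinear parts of its $xy$-block, its $zz$-entry, and its remaining entries. These parts are $S$-orthogonal and closed under transposition. The first has largest principal cosine $b$. The next two contain only symmetric fields. The last has cosines $|m_k-1|/(m_k+1)$.

If $b<1/\sqrt2$, then $\cos\alpha\ge\sqrt{2/5}$, so $0.18<m_k<2$. These last cosines are then also below $1/\sqrt2$. ∎

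On a cycle the degree initialization lands exactly on the optimum [2]. Beyond the threshold, some arbitrarily small perturbations of that iterate are amplified.

### 5.3. The worst-case bound is sharp

**Theorem 10.** *(a) Let the graph be bridgeless, with minimum degree $d_{\min}$ and $\lambda_2\le d_{\min}/400$. There are measurements with error angles at most $11\sqrt{\lambda_2/d_{\min}}$ that have a strictly certified optimum, but for which either that optimum is unstable or the first step is undefined.*

*(b) On a cubic graph of girth $g\ge5$, there are measurements with error angles at most $\pi/(g-1)$ that have no strictly certified optimum.*

*Proof.* (a) By Seymour's theorem [15], a bridgeless graph carries integers $f_{ij}=-f_{ji}$ with $1\le|f_{ij}|\le5$ and $\sum_jf_{ij}=0$. Let $t_0=2\sqrt{\lambda_2/d_{\min}}\le\frac1{10}$. For $0\le t\le t_0$, take coaxial measurements with $\sin\alpha_{ij}=tf_{ij}$ and $\cos\alpha_{ij}>0$. Their angles are at most $\arcsin(5t_0)\le11\sqrt{\lambda_2/d_{\min}}$.

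The quantity $b(t)$ is continuous and $b(0)=0$. If $b(t_0)>1/\sqrt2$, some $t$ satisfies (9), and we are done.

Otherwise take $t=t_0$. Then $\mathbf I$ is strictly certified, and the planar block of $M$ satisfies

$$P-\mathrm iK+\operatorname{diag}\Big(\sum_j(1-\cos\alpha_{ij})\Big)\succeq\tfrac12d_{\min}t_0^2=2\lambda_2 .$$

The $z$-block of $M$ is $L$, which has eigenvalues $0$ and $\lambda_2$. Any span of three lowest eigenvectors thus contains two independent vectors that point along $z$ at every node. Every block $X_i$ is singular, so no basis satisfies $X_1=I_3$.

(b) Choose an edge $ab$ on a cycle. Give it the measurement $J=\operatorname{diag}(-1,-1,1)$, and give all other edges the identity. Let $Z_i$ be the rotation about $z$ by

$$\pi\max\big(0,\,1-\operatorname{dist}(a,i)/(g-1)\big),$$

with distances measured after deleting $ab$. Relative to $Z$, all errors have angle at most $\pi/(g-1)$.

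Suppose $R^*$ is strictly certified, with $R_1^*=I_3$. The data commute with $\mathrm O(2)\oplus1$. By uniqueness so does every $R_i^*$, whence $R_i^*\in\{I_3,J\}$. In the frames $R^*$, each measurement is $I_3$ or $J$. Some edge $ij$ carries $J$, because the product around a cycle through $ab$ is $J$.

On the first coordinate, the certificate is the Laplacian with weight $-1$ on edges carrying $J$ and $+1$ elsewhere. Set $x_i=1$ and $x_j=-1$. Put $\frac13$ on the other neighbors of $i$, $-\frac13$ on the other neighbors of $j$, and zero elsewhere. Since $g\ge5$, the quadratic form is at most $-4+\frac{16}9+\frac89<0$, a contradiction. ∎

There are arbitrarily large cubic graphs with $\lambda_2\ge3-2\sqrt2$ and girth at least $c\log n$ [16]. By (b), the factor $\log n$ in Theorem 6 cannot be replaced by $o(\log n)$. By (a), Theorem 6 is within a factor $C\log n$ of the best possible bound on each regular bridgeless graph with $\lambda_2\le d/400$.

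## 6. Conclusion

The primal-dual method reaches the certified global optimum on every connected graph, in a number of iterations independent of the graph, for errors of order $\sqrt{\lambda_2/d}/\log n$. This scale is sharp in the worst case, and isotropic noise can be larger. Strong duality alone does not ensure success: local stability has its own threshold, at a principal angle of $45^\circ$, which damping removes.

The analysis assumes exact eigenvectors, and we have not optimized the constants. We do not claim that the bound for random noise is sharp.

## 7. Appendix

### 7.1. Proof of Theorem 7

Let $\zeta=\sigma^2\sqrt{d\tau\varrho}\le1$. By Theorem 5, it suffices to find frames with

$$\eta\le C\sqrt\zeta\,\log^Cn+C\sigma^2\iota. \tag{10}$$

Since $\tau\le n\max_iL_{ii}^+$, we have $G_{ii}\le\tau/n+L^+_{ii}\le2\varrho$. Since $\tau\ge\max_iL_{ii}^+$ and $\tau\ge1/(2d)$, we also have $\varrho\le3d\tau$, and so $\sigma^2\varrho\le2\zeta$.

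**Moments.** Write $Y\lesssim y$ if $(\mathbb E|Y|^p)^{1/p}\le(Cp)^Cy$ for all $p\ge2$. By Hölder's and Minkowski's inequalities, this relation passes to products of boundedly many factors, to sums, and to weighted $\ell_2$ sums. By Markov's inequality, any $O(n^2)$ such bounds hold simultaneously in the form $|Y|\le Cy\log^Cn$, with probability at least $1-n^{-11}$.

Let $\mathbb E'$ denote expectation over the axes, with the angles fixed. The logarithmic Sobolev inequality on the sphere [17] tensorizes. By [18], it implies $\|Y-\mathbb E'Y\|_{L^p}\le C\sqrt p\,\||\operatorname{grad}Y|\|_{L^p}$ for smooth functions on any product of unit spheres $S^2$. As the angles are at most $\sigma$,

$$|\partial Y/\partial\kappa|\lesssim y\quad\Longrightarrow\quad Y-\mathbb E'Y\lesssim\sigma y. \tag{11}$$

**Choice of frames.** Put $\omega=L^+\operatorname{div}\kappa$ and $\chi=\kappa+\nabla\omega$. Then $\chi=\Pi\kappa$, where $\Pi$ is the orthogonal projector onto divergence-free flows. Hoeffding's inequality gives

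$$\kappa_{ij},\ \chi_{ij}\lesssim\sigma,\qquad\omega_i\lesssim\sigma\sqrt\varrho .$$

We use the frames $Z_ie^{\omega_i}$, for which

$$\theta_{ij}=e^{-\omega_i}e^{\kappa_{ij}}e^{\omega_i+\chi_{ij}-\kappa_{ij}}-I_3 .$$

As a function of the skew matrices $(\omega_i,\kappa_{ij},\chi_{ij})$, this has bounded derivatives of each order and vanishes when $\kappa_{ij}=\chi_{ij}=0$. Its linear Taylor term is $\chi_{ij}$. Call its quadratic term $\theta^{(2)}_{ij}$. The remainder after order $k=1,2$ is at most

$$C(|\kappa_{ij}|+|\chi_{ij}|)(|\kappa_{ij}|+|\chi_{ij}|+|\omega_i|)^k .$$

With $\xi=\theta-\chi$, we obtain

$$\xi_{ij}\lesssim\sigma^2\sqrt\varrho,\qquad \xi_{ij}-\theta^{(2)}_{ij}\lesssim\sigma^3\varrho. \tag{12}$$

Since $\operatorname{div}\chi=0$, Lemma 2 and (4) give, for any $\mu$,

$$\eta\le\|T_\chi\|_\diamond+2\sqrt{\log n}\,[\![\xi]\!]+\|N-\mu\|_*,\qquad N_i=\tfrac12\sum_j\theta_{ij}\theta_{ij}^\top. \tag{13}$$

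The middle term is at most $C\zeta\log^Cn$, because $[\![\xi]\!]^2\le d\tau\max|\xi_{ij}|^2$. We bound the other two.

**The drift.** Working entry by entry, we may take $\kappa$ and $\chi$ to be scalar. For $x,y\in\mathbb R^n$, let

$$\beta(x,y)=x^\top T_\chi y,\qquad \mathcal E(x)=x^\top(L+\tau^{-1})x .$$

Define the flow $f(x,y)_{ij}=(x_i+x_j)(y_j-y_i)$. Then $\beta=\sum_e\kappa_eA_e$, where $A_e(x,y)=(\Pi f(x,y))_e$. Each form $A_e$ is antisymmetric, since $f(x,y)+f(y,x)=2\nabla(xy)$ is annihilated by $\Pi$.

An $\mathcal E$-orthonormal basis $(x^k)$ satisfies $\sum_kx^kx^{k\top}=G$. Therefore

$$\sum_{e,k}A_e(x^k,y)^2\le\sum_k|f(x^k,y)|^2\le8\varrho\,\mathcal E(y).$$

For independent signs $\epsilon_e$ and antisymmetric $n\times n$ matrices $B_e$, Tropp's inequality [19] states that

$$\mathbb P\Big(\big\|\textstyle\sum_e\epsilon_eB_e\big\|_2\ge t\Big)\le2n\,e^{-t^2/2v},\qquad v=\big\|\textstyle\sum_eB_e^\top B_e\big\|_2 .$$

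The $\kappa_e$ are independent and symmetric. Conditioning on their absolute values, we find with probability at least $1-n^{-12}$ that

$$|\beta(x,y)|\le C\sigma\sqrt{\varrho\log n}\,\sqrt{\mathcal E(x)\mathcal E(y)}\quad\text{for all }x,y. \tag{14}$$

To bound $\|T_\chi\|_\diamond$, we must estimate $\beta(w\phi,u)$ for $\|\phi\|,\|u\|\le1$. The product rule gives

$$\beta(w\phi,u)=\beta(s\phi,su)-\beta(s\phi u,s)-\sum_i\sum_js_i\phi_i\chi_{ij}(s_j-s_i)(u_j-u_i).$$

By Lemma 2, $\mathcal E(s\psi)\le C\|\psi\|^2\log n$ for every $\psi$. So (14) controls the first two terms. By Cauchy–Schwarz, the last is at most $\sqrt{\log n}\max|\chi_{ij}|$. Hence

$$\|T_\chi\|_\diamond\le C\sigma\sqrt\varrho\,\log^Cn\le C\sqrt\zeta\,\log^Cn .$$

**Fluctuations of $N$.** Let

$$N_i^{(2)}=\tfrac12\sum_j\chi_{ij}\chi_{ij}^\top,\qquad N^{(3)}_i=\sum_j\operatorname{sym}\big(\chi_{ij}\theta_{ij}^{(2)\top}\big).$$

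By (12), $N_i-N_i^{(2)}-N_i^{(3)}\lesssim d\sigma^4\varrho$. This remainder contributes at most $C\zeta^2\log^Cn$ to (13). For $V=N^{(2)}+N^{(3)}-\mathbb EN^{(2)}$, we claim that

$$\sum_ia_iV_i\lesssim\sigma^2\sqrt d\,|a|\qquad\text{for every fixed }a\in\mathbb R^n. \tag{15}$$

First let $p_k$ be a fixed homogeneous polynomial of degree $k\in\{2,3\}$, and let $Y=\sum_ia_i\sum_jp_k(\kappa_{ij},\chi_{ij})$. Since $\Pi$ is a contraction, $|\partial Y/\partial\kappa|\lesssim\sigma^{k-1}\sqrt d\,|a|$. By (11),

$$Y-\mathbb E'Y\lesssim\sigma^k\sqrt d\,|a|. \tag{16}$$

This handles $N^{(2)}-\mathbb E'N^{(2)}$. It also handles the terms of $N^{(3)}$ that do not contain $\omega_i$, because cubic terms are odd in $\kappa$ and have $\mathbb E'$-mean zero.

The rest of $N_i^{(3)}$ has the form $U_i[\omega_i]$. Here $U_i$ is a linear map from skew to symmetric matrices, whose entries are sums over $j$ of quadratics in $(\kappa_{ij},\chi_{ij})$. By isotropy, $\mathbb E'U_i$ commutes with conjugation by rotations. The skew matrices form an irreducible representation of dimension three, while the symmetric matrices split into irreducibles of dimensions one and five. Thus $\mathbb E'U_i=0$.

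Now differentiate an entry of $\sum_ia_iU_i[\omega_i]$. The derivative through $U_i$ is $\lesssim\sigma^2\sqrt{d\varrho}\,|a|$. The derivative through $\omega$ has squared norm at most

$$C\sum_k\Big|\sum_i\big((L^+)^{1/2}\big)_{ki}\,a_iU_i\Big|^2 .$$

Applying (16) to each inner sum shows that this derivative is

$$\lesssim\sigma^2\sqrt d\,\Big(\sum_iL_{ii}^+a_i^2\Big)^{1/2}\le\sigma^2\sqrt{d\varrho}\,|a| .$$

By (11) and $\sigma^2\varrho\le2$, the sum $\sum_ia_iU_i[\omega_i]$ obeys the bound in (15).

Finally, if $r_f$ is the angle on edge $f$, then

$$\mathbb E'N_i^{(2)}=\tfrac13\sum_{e\ni i}\sum_f\Pi_{ef}^2\,r_f^2\;I_3. \tag{17}$$

The symmetric matrix $(\Pi_{ef}^2)$ has row sums $\Pi_{ee}\le1$, so it is a contraction. Hoeffding's inequality therefore handles $\mathbb E'N^{(2)}-\mathbb EN^{(2)}$. This proves (15).

Put $v=GV$. Since $(G^2)_{ii}\le2\varrho\tau$, (15) gives $v_i\lesssim\zeta$. Applying (5) to the $k$-th column of $G$ gives

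$$\sum_iw_i\sum_j(G_{jk}-G_{ik})^2\le2w_kG_{kk},$$

and the sum of these bounds over $k$ is at most $4\varrho\tau$. By (15) again, $\big(\sum_iw_i\sum_j|v_j-v_i|^2\big)^{1/2}\lesssim\zeta$ for each $o$. Thus $\|v\|\le C\zeta\log^Cn$. Since $V=-\operatorname{div}\nabla v+v/\tau$, Lemma 2 and (4) yield

$$\|V\|_*\le C\zeta\log^Cn .$$

**The mean of $N$.** Let $z_i=L_{ii}^+$ and $m=\frac13\mathbb Er_e^2\le\sigma^2$. For an edge $e=ij$, we have $1-\Pi_{ee}=z_i+z_j-2L_{ij}^+\le1$. Using $(LL^+)_{ii}=1-1/n$ in (17),

$$\mathbb EN_i^{(2)}=m\big(d_i-2+2/n+(Lz)_i\big)I_3 .$$

By Cauchy–Schwarz, $|z_i-z_j|=|(e_i-e_j)^\top L^+(e_i+e_j)|\le2\sqrt\varrho$ on edges. Choose $\mu=m(d-2+2/n)$. Lemma 2 and (4) give

$$\|\mathbb EN^{(2)}-\mu\|_*\le C\zeta\sqrt{\log n}+C\sigma^2\iota .$$

All terms of (13) are now bounded, and (10) holds with probability at least $1-n^{-10}$. The statement for regular graphs follows from (3). ∎
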